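# The value function is the optimal baseline: exact regret exponents for softmax policy gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Baselines for policy gradient are usually ranked by variance, and by that measure the value function is not the best one. We rank them by the regret of the resulting algorithm. Consider tabular softmax policy gradient with a constant stepsize $\alpha$, in any finite discounted MDP with exploring starts, noisy rewards and no ties. We show that the value baseline has regret $T^{(1-\alpha_c/\alpha)_++o(1)}$ for an explicit critical stepsize $\alpha_c$. No bounded baseline has a smaller exponent, even if it depends on the action, the whole history and the true MDP. On every such MDP, the minimum-variance baseline and the exact action-value control variate are worse by a polynomial factor, at every stepsize from slightly below $\alpha_c$ upwards. A critic learned from the algorithm's own samples attains the optimal exponent.

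## 1 Introduction

In a finite Markov decision process (MDP), an agent in state $s\in\mathcal S$ chooses one of $K\ge2$ actions, receives a random reward and moves to a new state. Given a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$, it seeks a policy maximizing
$$J(\pi)=\sum_s\rho(s)V^\pi(s).$$
A bandit is the case of one state and $\gamma=0$. Policy gradient methods (Williams, 1992) ascend $J$ using sampled returns, from which they subtract a *baseline*.

The baseline leaves the expected update unchanged, so classical theory selects it to minimize variance. This gives a gradient-weighted average of the returns (Greensmith et al., 2004; Peters and Schaal, 2008), and it motivates action-dependent control variates (Gu et al., 2017). Practitioners mostly use the value function anyway, and the benefit of action dependence has been questioned empirically (Tucker et al., 2018).

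Chung et al. (2020) showed that variance can be the wrong criterion: with the minimum-variance baseline, *natural* policy gradient can commit to a suboptimal arm. Mei et al. (2022) then proved convergence guarantees for natural policy gradient with the value baseline. For ordinary policy gradient and for MDPs, Chung et al. could separate baselines only experimentally. Their work leaves a basic question open: if variance does not identify the best baseline, which baseline is best?

For ordinary softmax policy gradient, this is a question about rates. The method converges for every constant stepsize in bandits (Mei et al., 2024) and finite-horizon MDPs (Robertson et al., 2025). Its expected regret can still be polynomial. Baudry et al. (2025) found a worst-case stepsize threshold for two arms and showed that the stepsize must scale as $1/K$ in general. Lattimore (2026) bounded the regret for horizon-dependent stepsizes. Jia and Ouyang (2026) obtained logarithmic regret for stepsizes of order $1/K$, allowing a history-dependent baseline. These regret bounds concern bandits and do not identify an optimal baseline.

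### Contributions

We determine **the exact regret exponent of the value baseline in discounted MDPs**, for every constant stepsize. The exponent is an explicit function of the return distributions of deterministic policies.

We prove that **no bounded baseline has a better exponent**. The competing baseline may be action-dependent, adaptive, and designed with full knowledge of the MDP and the stepsize.

We show that **minimizing variance is strictly suboptimal on every MDP in our class**. In a simple example it raises the regret from $T^{o(1)}$ to at least $T^{0.8-o(1)}$.

Finally, **the optimal exponent needs no oracle**: a standard model-based critic attains it.

## 2 Baselines, rare actions & learning dynamics

Let $\pi_t(a|s)\propto e^{\theta_t(s,a)}$, with $\theta_0$ fixed and arbitrary. Let $\nu^\pi$ be the normalized discounted state distribution of $\pi$. At step $t$ the algorithm draws $s_t\sim\nu^{\pi_t}$ and $a_t\sim\pi_t(\cdot|s_t)$. It observes the discounted return $G_t$ of a fresh rollout of $\pi_t$ from $(s_t,a_t)$ and sets
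$$\theta_{t+1}=\theta_t+\alpha\Big[\big(G_t-b_t(s_t,a_t)\big)\nabla\log\pi_t(a_t|s_t)+\sum_a b_t(s_t,a)\nabla\pi_t(a|s_t)\Big].\tag{1}$$

A *bounded baseline* is any sequence of tables $b_t$, chosen before the sample of step $t$, with $|b_t|\le B$ for some constant $B$. The last sum keeps the update unbiased, and it vanishes if $b_t$ does not depend on the action. We measure performance by
$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}\big(J^*-J(\pi_t)\big).$$
Thus $\mathrm{Reg}_T/T$ is the expected suboptimality of a uniformly chosen iterate.

Write $A^\pi=Q^\pi-V^\pi$. We assume the following throughout.

- **(A1) Exploring starts.** $\rho(s)>0$ for all $s$.
- **(A2) Noisy rewards.** Given the state and action, the reward is drawn independently from a law on $[0,1]$ whose support contains $0$ and $1$. Nondegenerate Bernoulli rewards qualify.
- **(A3) No ties.** $A^d(s,a)\ne0$ for every deterministic policy $d$ and every $a\neq d(s)$. This holds for almost all mean rewards.

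The optimal policy $d^*$ is then unique. A pair $(s,a)$ with $a\ne d(s)$ is a *rival* of $d$. It is *improving* if $A^d(s,a)>0$ and *worsening* otherwise.

### 2.1 The risk of moving the wrong way

Suppose $\pi_t$ is close to $d$. Let $i=(s,a)$ be a rival that is sampled with small probability $p$ and has baseline $b$. Let $G$ be the return from playing $a$ in $s$ and then following $d$.

When $i$ is sampled, its logit jumps by about $\alpha(G-b)$. Otherwise it drifts by about $\alpha p(b-V^d(s))$ per step. So one step multiplies $e^{\zeta\theta(i)/\alpha}$ in expectation by about $1+p\Lambda_{d,i}(\zeta,b)$, where
$$\Lambda_{d,i}(\zeta,b)=\mathbb E\,e^{\zeta(G-b)}-1-\zeta\big(V^d(s)-b\big).\tag{2}$$

If $\zeta$ is the nonzero root of (2), the logit travels a distance $y$ against its advantage with probability about $e^{-|\zeta|y/\alpha}$. This is the Cramér–Lundberg estimate of ruin theory (Asmussen and Albrecher, 2010), which Zhou et al. (2026) apply to greedy bandit rules. A good baseline should make $|\zeta|$ large.

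By (A2) and (A3), there is a unique $\zeta_d(i)\ne0$ with
$$\mathbb E\,e^{\zeta_d(i)(G-V^d(s))}=1.\tag{3}$$
Its sign is opposite to that of $A^d(i)$. Put $\lambda_d(i)=|\zeta_d(i)|$ and $\varphi(x)=e^x-1-x$.

**Proposition 1.** *For every $b$,*
$$\Lambda_{d,i}(\zeta_d(i),b)=\varphi\big(\zeta_d(i)(V^d(s)-b)\big)\ge0.$$
*The nonzero root of $\Lambda_{d,i}(\cdot,b)$ is largest in absolute value exactly when $b=V^d(s)$.*

*Proof.* Substitute (3) into (2). The function $\Lambda_{d,i}(\cdot,b)$ is strictly convex, vanishes at $0$ and has slope $A^d(i)$ there. Its other root therefore lies between $0$ and $\zeta_d(i)$, and equals $\zeta_d(i)$ exactly when the argument of $\varphi$ is zero. ∎

We can also write $\Lambda_{d,i}(\zeta,b)=\zeta A^d(i)+\mathbb E\,\varphi(\zeta(G-b))$. Replacing $\varphi(x)$ by $x^2/2$ gives the variance criterion, which selects $b=Q^d(i)$. The exact criterion selects $V^d(s)$.

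This calculation concerns one logit near one deterministic policy. The next section gives the result for the whole algorithm.

## 3 Optimality of the value baseline

### 3.1 A simple example

Among action-independent baselines, the variance of (1) is minimized by
$$b^*(s)=\frac{\mathbb E_{a\sim\pi}\big[Q^\pi(s,a)\|\nabla\log\pi(a|s)\|^2\big]}{\mathbb E_{a\sim\pi}\big[\|\nabla\log\pi(a|s)\|^2\big]}.$$
Among all baselines it is minimized by $Q^\pi$, which removes the variance due to the choice of action.

**Proposition 2.** *Consider a Bernoulli bandit with distinct means in $(0,1)$, the two largest being $0.9$ and $0.1$. Let $\alpha=20/K$. The baseline $V^{\pi_t}$ has regret $T^{o(1)}$. The baseline $Q^{\pi_t}$ has regret at least $T^{0.8-o(1)}$, and so does $b^*$ when $K=2$.*

The appendix proves this and all later results.

### 3.2 No baseline has a better exponent

Let $d^*[s\to a]$ be the optimal policy with its action at $s$ replaced by $a$. Define
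$$\alpha_c=\min\left\{\ \min_{d\ne d^*}\frac1K\sum_{i:\,A^d(i)>0}\lambda_d(i),\quad\min_{s,\ a\ne d^*(s)}\frac{\lambda_{d^*}(s,a)+\lambda_{d^*[s\to a]}(s,d^*(s))}2\right\}.\tag{4}$$
This number is positive and finite, and it depends only on the MDP.

**Theorem 1.** *Fix any $\alpha>0$.*

*(a) The baseline $b_t=V^{\pi_t}$ has $\mathrm{Reg}_T=T^{(1-\alpha_c/\alpha)_++o(1)}$.*

*(b) Every bounded baseline has $\mathrm{Reg}_T\ge T^{(1-\alpha_c/\alpha)_+-o(1)}$.*

The two terms of (4) describe two ways to get stuck for about $T$ steps. In the first, the agent commits to a suboptimal policy from the start, and every improving logit falls by $(\log T)/K$. In the second, the agent learns $d^*$ and then unlearns it in one state. A bad logit rises by $(\log T)/2$, after which the optimal logit falls by another $(\log T)/2$. Part (b) follows by forcing these routes through a change of measure, in the tradition of Lai and Robbins (1985).

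Part (a) must exclude all other routes. In an MDP, advantages change sign as the policy changes. The agent might cycle among policies, or unlearn several decisions together so that each error hides another. We bound the number of long cycles by a counting argument. We bound simultaneous unlearning by comparing paths with their time reversals, a classical device (Kelly, 1979; Crooks, 1999).

### 3.3 Minimizing variance increases the regret

**Theorem 2.** *Let the baseline be $b^*$, $Q^{\pi_t}$, zero, or $V^{\pi_t}+\epsilon$ with $\epsilon\ne0$. For every compact interval of positive stepsizes there is $\eta>0$ such that, for each $\alpha$ in the interval,*
$$\mathrm{Reg}_T\ge T^{1-\alpha_c/\alpha+\eta-o(1)}.$$

For $\alpha\ge\alpha_c$, each of these baselines is therefore polynomially worse than the value function. For $\alpha$ slightly below $\alpha_c$, each has polynomial regret while the value function has subpolynomial regret.

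## 4 Learning the baseline

Build an empirical MDP from the first reward and first transition of each earlier rollout. Unvisited pairs receive arbitrary transitions and arbitrary rewards in $[0,1]$. Let $\widehat V_t$ be the value of $\pi_t$ in this model.

**Proposition 3.** *Theorem 1(a) also holds for $b_t=\widehat V_t$.*

A policy takes a long time to become nearly deterministic. By then, the actions it favours have been sampled often enough to estimate its value accurately. The critic needs no accurate estimate for the rarely sampled actions.

## 5 Conclusion

The polynomial regret of constant-stepsize policy gradient comes from rare runs that approach a suboptimal deterministic policy. The value baseline makes these runs as rare as any bounded baseline can, at the level of exponents. The minimum-variance baselines do not.

The results are asymptotic and do not compare subpolynomial factors, so they need not separate baselines at small stepsizes. They also leave open decreasing stepsizes, function approximation, and MDPs that violate (A1)–(A3).

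# Appendix

## Organization of the appendix

Appendix A develops tools that hold for every bounded baseline. Appendix B proves Theorem 1(b), Theorem 2 and Proposition 2. Appendix C proves the upper bound in Theorem 1(a). Appendix D treats the learned critic.

**Notation.**

- Update (1) preserves $\sum_a\theta(s,a)$. We normalize this sum to zero.
- $d_t$ is the greedy policy of $\theta_t$, with a fixed rule for ties. The pairs $(s,d_t(s))$ are the *leaders*. Unless stated otherwise, rivals are rivals of $d_t$.
- The *gap* of $(s,a)$ is $\max_{a'}\theta(s,a')-\theta(s,a)$. The *depth* $g_t$ is the smallest gap of a rival, over all states.
- $p_t(s,a)=\nu^{\pi_t}(s)\pi_t(a|s)$. By (A1), its sum over rivals is of order $e^{-g_t}$.
- The *clock* of a set of steps is $\sum e^{-g_t}$. Its *motion* is $\sum\|\Delta\theta_t\|_1$, where $\Delta\theta_t=\theta_{t+1}-\theta_t$.
- Given a *window* $\delta$, a rival is *dormant* at time $t$ if its gap is at least $g_t+\delta$. The *dormant motion* counts only the increments of dormant coordinates.
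- Positive constants $c,C$ may change from line to line. They depend on the MDP, $B$ and $\alpha$, uniformly for $\alpha$ in a compact interval. In Theorem 2 they may also depend on $\epsilon$.

Statements about an arbitrary starting point also apply conditionally at a stopping time.

## A Tools for arbitrary baselines

A *perturbation* is a law $\mathbb Q$ under which each sample $(s_t,a_t,G_t)$ has conditional density at most $C$ with respect to its true conditional law. The true law $\mathbb P$ is one example.

From (1), $|\Delta\theta_t(i)|\le C(\mathbf 1\{i\text{ sampled}\}+p_t(i))$. A leader's increment is minus the sum of the other increments in its state. So there is $M\ge1$ such that, under any perturbation,
$$\|\Delta\theta_t\|_1\le M,\qquad\mathbb E_t\|\Delta\theta_t\|_1\le Ce^{-g_t},\qquad\mathbb E_t[\text{dormant motion of step }t]\le Ce^{-\delta-g_t}.\tag{5}$$
The depth changes by at most the motion. Stopping when the motion exceeds $1$ and using Markov's inequality gives
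$$\mathbb P(\text{the motion of the next }n\text{ steps exceeds }1)\le Cne^{-h}\quad\text{from depth at least }h.\tag{6}$$

Let $\tau$ be a $\mathbb Q$-almost surely finite stopping time, and let $\mathrm{KL}$ be the $\mathbb Q$-expected sum of the one-step relative entropies before $\tau$. For $E\in\mathcal F_\tau$, the data-processing inequality gives
$$\mathbb P(E)\ge\exp\big(-(\mathrm{KL}+\log2)/\mathbb Q(E)\big).\tag{7}$$

### A.1 An approximate conservation law

For $h>0$, define the level $\ell_s(\theta,h)$ and the clipped vector $[\theta]_h$ by
$$\sum_a\big(\theta(s,a)-\ell_s(\theta,h)\big)_+=h,\qquad[\theta]_h(s,a)=\min\{\theta(s,a),\ell_s(\theta,h)\}.$$
The following facts are immediate.

- The level decreases in $h$ with slope $-1/k$, where $k$ is the number of actions above it.
- Clipping is $1$-Lipschitz in the sup norm, and $0\le\theta-[\theta]_h\le h$.
- $\ell_s(\theta,h)=\max_a[\theta]_h(s,a)$.
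- At depth at least $h$, every rival has $[\theta]_h(i)=\theta(i)$.

**Lemma 1.** *Let $\delta\ge M$. Suppose $g_t\le h+M$ for $t_0\le t<t_1$, and these steps have dormant motion at most $\delta$. Then $\|[\theta_t]_h-[\theta_{t_0}]_h\|_\infty\le C\delta$ for $t_0\le t\le t_1$.*

*Proof.* Fix $s$. Put $\ell=\ell_s(\theta_{t_0},h+(2K+3)\delta)$ and $\Phi_t=\sum_a(\theta_t(s,a)-\ell)_+$.

Suppose an action with $\theta_t(s,a)\le\ell+M$ is not dormant. Then the leader is below $\ell+M+g_t+\delta$, and all rivals at $s$ are below $\ell+M+\delta$. Hence $\Phi_t\le h+(2K+1)\delta$.

So while $\Phi_t\ge h+(2K+2)\delta$, only dormant increments change the vector $\min\{\theta_t(s,\cdot),\ell\}$. Its coordinates sum to $-\Phi_t$. By induction, this vector moves by at most $\delta$ in total, and $|\Phi_t-\Phi_{t_0}|\le\delta$ throughout. It follows that $|\ell_s(\theta_t,h)-\ell|\le(2K+4)\delta$, which proves the claim. ∎

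### A.2 Runs with a drift

**Lemma 2.** *Let $M\le\delta\le h$, let $\mathbb Q$ be a perturbation and let $\sigma$ be a stopping time. Suppose a $C$-Lipschitz function $f(\theta_t)$ has $\mathbb Q$-drift at least $ce^{-g_t}$ for $t<\sigma$. From any start, run until the first time $\tau$ at which $t=\sigma$, or $g_t\ge h$, or the dormant motion exceeds $1$. Then:*

*(a) For $t\le\tau$, we have $\|[\theta_t]_h-[\theta_0]_h\|_\infty\le C\delta$ and $\|\theta_t-\theta_0\|_\infty\le Ch$.*

*(b) The expected clock is at most $Ch$, and $\mathbb E^{\mathbb Q}\tau\le Che^h$. The dormant motion exceeds $1$ with probability at most $Che^{-\delta}$.*

*(c) Suppose $X_t=\pm\theta_t(i)$ satisfies $\mathbb E^{\mathbb Q}_t\Delta X_t\le-c\,\mathbb E^{\mathbb Q}_t|\Delta X_t|$ for $t<\sigma$. Then $X_{t'}-X_t\ge\delta/(4K)$ for some $t<t'\le\tau$ with probability at most $Che^{-c\delta}$.*

*Proof.* Part (a) is Lemma 1 plus one final step. Optional stopping for $f$ then bounds the expected clock. Each step adds at least $e^{-h}$ to the clock, and (5) gives the rest of (b).

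For (c), put $Y_t=X_t-\min_{u\le t}X_u$. For a small constant $q>0$, the drift of $e^{qY_t}$ is nonpositive when $Y_t\ge M$, and at most $Ce^{-g_t}$ otherwise. Apply optional stopping and (b). ∎

Call a run *typical* if its dormant motion is at most $1$ and the event in (c) fails for every coordinate to which (c) applies. This has probability at least $1-Che^{-c\delta}$.

### A.3 Steering

**Lemma 3.** *Let $\delta\ge C$, and suppose every action of a deterministic policy $d$ has gap at most $\delta$. With $\mathbb P$-probability at least $e^{-C\delta}$, there is $t\le e^{C\delta}$ with $d_t=d$, $g_t\ge\delta$ and $\|\theta_t-\theta_0\|_\infty\le C\delta$.*

*Proof.* All action values of all policies lie in some interval $[q_-,q_+]\subset(0,1/(1-\gamma))$. Call a return *low* if it is at most $q_-/(2K)$. Call it *high* if it exceeds the midpoint of $q_+$ and $1/(1-\gamma)$. By (A2), both events have probability at least $c$, for every policy and every pair.

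Define $\mathbb Q$ by drawing $(s_t,a_t)$ as usual. If this pair is a rival, condition the return to be high when $a_t=d(s_t)$, and low otherwise. The one-step relative entropy is at most $Ce^{-g_t}$.

Let $Q'$ denote the conditional mean returns under $\mathbb Q$. The baseline cancels in expectation, so $\theta(s,a)$ has drift
$$\alpha p_t(s,a)\Big(Q'(s,a)-\sum_{a'}\pi_t(a'|s)Q'(s,a')\Big).$$
Each leader has policy probability at least $1/K$. Thus a rival $i$ has drift at least $cp_t(i)$ if $d$ uses it, and at most $-cp_t(i)$ otherwise.

A maximum of logits increases at least as much as the current leader does. Hence $f=\sum_s\big(2\theta(s,d(s))+\max_a\theta(s,a)\big)$ has drift at least $ce^{-g_t}$. Also, Lemma 2(c) applies to each $-\theta(s,d(s))$.

Use Lemma 2 with $\sigma=\infty$ and $h=C_1\delta$. With probability at least $1/2$, the run is typical and ends within $e^{2h}$ steps. At its end the depth is at least $h$, so every rival at $s$ is at most
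$$\ell_s(\theta_0,h)+C\delta\le\theta_0(s,d(s))+\delta-h/K+C\delta.$$
For large $C_1$, this is below $\theta_0(s,d(s))-\delta$. The action $d(s)$ has not fallen that far, so it is the leader. Since $\mathrm{KL}\le C\delta$, inequality (7) finishes the proof. ∎

## B Lower bounds

From now on $T$ is large, $\mathcal L=\log T$, and the window is $\delta=\mathcal L^{0.6}$ unless stated otherwise. In this section $h=\mathcal L-\mathcal L^{0.7}$.

### B.1 Reversing the drift of a rival

Fix $d$ and constants $\zeta_i$ for its rivals. Put $X_t=\sum_i\zeta_i\theta_t(i)/\alpha$. Let $\mathbb Q$ have one-step density $e^{\Delta X_t}/Z_t$, where $Z_t=\mathbb E_te^{\Delta X_t}$.

Suppose $d_t=d$. When state $s$ is sampled, the increment of a rival $i=(s,a)$ is:

- $\alpha(G_t-b_t(i))+O(e^{-g_t})$ if $i$ is sampled;
- $\alpha\pi_t(a|s)\big(b_t(i)-G_t+O(e^{-g_t})\big)$ if the leader is sampled;
- $O(p_t(i))$ otherwise.

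Returns are bounded, and their laws converge to those under $d$ as $g_t\to\infty$. Therefore, uniformly as $g_t\to\infty$,
$$\log Z_t=\sum_ip_t(i)\big(\Lambda_{d,i}(\zeta_i,b_t(i))+o(1)\big),\qquad\mathbb E^{\mathbb Q}_t\Delta\theta_t(i)=\alpha p_t(i)\big(\partial_\zeta\Lambda_{d,i}(\zeta_i,b_t(i))+o(1)\big).\tag{8}$$

Call $\zeta_i\ne0$ *admissible* if $\Lambda_{d,i}(\zeta_i,b_t(i))\ge-o(1)$ in this limit. By Proposition 1, $\zeta_d(i)$ is admissible for every bounded baseline.

We have $\Lambda(0,b)=0$, and $\partial_\zeta^2\Lambda\ge c$ on bounded sets. Hence $\zeta\partial_\zeta\Lambda\ge\Lambda+c\zeta^2$. A rival with admissible $\zeta_i$ thus has $\mathbb Q$-drift of the sign of $\zeta_i$. A rival with $\zeta_i=0$ keeps the sign of $A^d(i)$. Both drifts have size at least $cp_t(i)$.

Consider a run at depth at least $\delta/2$ with expected clock $O(\mathcal L)$. By (8),
$$\mathrm{KL}=\mathbb E^{\mathbb Q}[X_\tau-X_0]-\Gamma+o(\mathcal L),\qquad\Gamma=\mathbb E^{\mathbb Q}\sum_{t<\tau}\sum_ip_t(i)\Lambda_{d,i}(\zeta_i,b_t(i)).\tag{9}$$
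If every nonzero $\zeta_i$ is admissible, then $\Gamma\ge-o(\mathcal L)$.

**Lemma 4.** *Start from $\theta$ with greedy policy $d$ and depth at least $\delta$. Choose an admissible $\zeta_i<0$ for each improving rival, and $\zeta_i=0$ for the others. With probability at least*
$$\exp\Big(-\frac1\alpha\sum_i|\zeta_i|\big(\theta(i)-[\theta]_h(i)\big)+\Gamma-o(\mathcal L)\Big),$$
*the algorithm reaches depth $h$ within $T/8$ steps, with greedy policy $d$ and each rival at $[\theta]_h(i)+O(\delta)$. Here $\Gamma$ is given by (9) for the run in the proof.*

*Proof.* All rivals drift down under $\mathbb Q$. Apply Lemma 2 with $f$ equal to minus the sum of the rival logits, and with $\sigma$ the first time that $g_t\le\delta/2$.

In a typical run no rival rises by $\delta/(4K)$, so no gap shrinks by $\delta/4$. The run therefore ends by reaching depth $h$. Also $\mathbb E^{\mathbb Q}\tau=o(T)$, so the stated event has $\mathbb Q$-probability $1-o(1)$.

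By Lemma 2(a), we always have $\theta_\tau(i)\ge[\theta]_h(i)-C\delta$. Now use (9) and (7). ∎

### B.2 Proof of Theorem 1(b)

Since $\pi_0$ is suboptimal, the regret is bounded below by a positive constant. It remains to prove the bound $T^{1-\alpha_c/\alpha-o(1)}$.

By (6), reaching depth $h$ at a suboptimal greedy policy before time $3T/4$ causes conditional expected regret at least $ce^h=T^{1-o(1)}$. We give two ways to do this, one for each term of (4). All nonzero $\zeta_i$ are the roots (3). Each use of Lemma 3 takes $T^{o(1)}$ steps and succeeds with probability $T^{-o(1)}$.

*First route.* Steer to $d$ by Lemma 3. Then $\theta=O(\delta)$, so $[\theta]_h\equiv-h/K$. By Lemma 4, depth $h$ is reached with probability at least
$$\exp\Big(-\frac{h}{\alpha K}\sum_{i:\,A^d(i)>0}\lambda_d(i)-o(\mathcal L)\Big).$$

*Second route.* Follow the first route with $d=d^*$, which has no improving rival. With probability $T^{-o(1)}$, all rivals arrive at $-h/K+O(\delta)$.

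Fix a rival $i=(s,a)$. Take $\zeta_i=\lambda_{d^*}(i)$ and all other $\zeta_j=0$. Under $\mathbb Q$, the rival $i$ drifts up and the others drift down. Apply Lemma 2 with level $h'=h+C_2\delta$, with $f$ the correspondingly signed sum of rival logits, and with $\sigma$ the first time that $g_t\le\delta$.

If depth $h'$ were reached, Lemma 2(a) would give $\theta(i)\le-h'/K+C\delta$, with $C$ independent of $C_2$. For large $C_2$ this is a fall of more than $\delta$. So a typical run ends at $\sigma$.

In a typical run the other rivals stay at $-h/K+O(\delta)$, by Lemma 2(a) and (c). Their gaps remain at least $h/2-O(\delta)$. It is therefore the gap of $i$ that closes, and both $i$ and its leader end at $h/2-h/K+O(\delta)$.

Displacements are always $O(\mathcal L)$, and $\mathbb E^{\mathbb Q}\tau=o(T)$. By (9) and (7), this outcome occurs within $T/8$ steps with probability at least $\exp(-\lambda_{d^*}(i)h/(2\alpha)-o(\mathcal L))$.

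Now steer to $d=d^*[s\to a]$. Afterwards $\theta-[\theta]_h$ equals $h/2+O(\delta)$ at $(s,d^*(s))$, and $O(\delta)$ at every other rival. The pair $(s,d^*(s))$ is improving for $d$, because switching to it gives $d^*$. Lemma 4 reaches depth $h$ with probability at least $\exp(-\lambda_d(s,d^*(s))h/(2\alpha)-o(\mathcal L))$. Multiplying these probabilities gives the second term of (4). ∎

### B.3 Proof of Theorem 2

Use a route attaining (4). It suffices to show that $\Gamma\ge c\mathcal L$ in its last application of Lemma 4.

In that run, some improving rival falls by at least $h/K-O(\delta)$ with $\mathbb Q$-probability $1-o(1)$. Let $s$ be its state, and let $n_t$ be the sum of $p_t(i)$ over the improving rivals at $s$. Then $\mathbb E^{\mathbb Q}\sum_{t<\tau}n_t\ge c\mathcal L$. Proposition 1 gives
$$\Gamma\ge c\,\mathbb E^{\mathbb Q}\sum_{t<\tau}\ \sum_{i\text{ improving at }s}p_t(i)\big(b_t(i)-V^d(s)\big)^2.\tag{10}$$
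For $Q^{\pi_t}$, zero and $V^{\pi_t}+\epsilon$, the squared term is bounded away from zero. This settles those cases.

For $b^*$, direct expansion gives
$$b^*_t(s)-V^d(s)=\frac{P_+-P_-}{1-\pi_t(d(s)|s)}+o(1),\qquad P_\pm=\sum_a\pi_t(a|s)\big(\pm A^d(s,a)\big)_+.$$
If $s$ has no worsening rival, this is again bounded away from zero. Otherwise put $u_t=\log(P_+/P_-)$, a Lipschitz function of the rival logits at $s$.

With $\mathbb Q$-probability at least $cn_t$, the most likely improving rival at $s$ is sampled with a low return. This lowers $u_t$ by at least some constant $3\varepsilon>0$. Let $F(u)=\min\{1,(|u|/\varepsilon-1)_+\}$.

- If $|u_t|\le\varepsilon$, then $F(u_t)=0$ and its drift is at least $cn_t$.
- If $|u_t|>\varepsilon$, its drift is at least $-Cn_t$. Indeed, $F$ can change only when $|u_t|\le C$, and then the rivals at $s$ have total probability at most $Cn_t$.

Since $0\le F\le1$, summing the drifts gives
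$$c\,\mathbb E^{\mathbb Q}\sum_{t<\tau}n_t\mathbf 1\{|u_t|\le\varepsilon\}\le1+C\,\mathbb E^{\mathbb Q}\sum_{t<\tau}n_t\mathbf 1\{|u_t|>\varepsilon\}.$$
The last expectation is therefore at least $c\mathcal L$. When $|u_t|>\varepsilon$, we have $|b_t^*(s)-V^d(s)|\ge c$. So (10) gives $\Gamma\ge c\mathcal L$. ∎

### B.4 Proof of Proposition 2

In a bandit, the best arm improves on every suboptimal $d$, and its root $\lambda_d$ is smallest when $d$ is the second-best arm. So (4) gives $\alpha_c=\lambda/K$, where $\lambda>0$ solves $0.1e^{0.1\lambda}+0.9e^{-0.9\lambda}=1$. Here $\lambda\approx23.03>20$, and Theorem 1(a) gives the first claim.

Near the second-best arm, the baseline that $Q^{\pi_t}$ assigns to the best arm is $0.9$. When $K=2$, $b^*$ also tends to $0.9$. The value $\zeta=-4$ is admissible because
$$\Lambda(-4,0.9)=0.1e^{3.6}+0.9e^{-0.4}-4.2>0.$$
The first route now gives regret at least $T^{1-4/(\alpha K)-o(1)}$. ∎

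## C The upper bound

Put $N=\exp(\mathcal L^{0.15})$. Call a time *deep* if $g_t\ge\delta$. We prove the upper bound for every bounded, action-independent baseline with the following property.

**(H)** With probability $1-O(T^{-3})$, we have $\|b_t-V^{\pi_t}\|_\infty\le N^{-3}$ at all deep times $t\le T$.

The value baseline satisfies (H) trivially.

### C.1 The clock is small

**Lemma 5.** *With probability at least $1-T^{-3}$, the clock of the first $T$ steps is at most $\sqrt N$.*

*Proof.* In this proof use the window $\delta_0=\mathcal L^{0.1}$. We first show that, from any start, the next $T$ steps have clock at most $e^{C\delta_0}$ with probability at least $e^{-C\delta_0}$.

Begin with $d$ equal to the current greedy policy, and proceed in rounds. In each round, use Lemma 3 to steer to $d$ at depth at least $3\delta_0$. Then let $\sigma$ be the first time that $g_t\le\delta_0/2$ or some improving rival has gap at most $3\delta_0$.

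Before $\sigma$, each rival has drift $\alpha p_t(i)(A^d(i)+o(1))$. Apply Lemma 2 under $\mathbb P$, with level $2\mathcal L$ and $f=\sum_i\operatorname{sign}(A^d(i))\theta(i)$. With probability $1-o(1)$, the run is typical and has clock at most $\mathcal L^2$.

A typical run cannot reach depth $\delta_0/2$ while all improving gaps exceed $3\delta_0$. During the last descent from $\delta_0$ to $\delta_0/2$, the improving rivals would be dormant. Some worsening rival would then have to rise by $\delta_0/(2K)$. This leaves two outcomes.

- The depth reaches $2\mathcal L$. By (6), the next $T$ steps have clock at most $1$ with probability $1-o(1)$.
- An improving rival has gap at most $3\delta_0$. Switch $d$ to that action and start another round.

Each switch increases $J(d)$, so there are at most $K^{|\mathcal S|}$ rounds. This proves the first claim.

Restart the argument whenever the clock has gained more than $e^{C\delta_0}$. Each restart is followed by another before time $T$ with conditional probability at most $1-e^{-C\delta_0}$. So $\lceil3\mathcal Le^{C\delta_0}\rceil$ restarts have probability at most $T^{-3}$. With fewer, the clock is $e^{O(\delta_0)}\le\sqrt N$. ∎

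At a deep step, define an *ideal increment* as follows. It is zero if a leader is sampled. If a rival $i=(s,a)$ is sampled, it is $\xi v_i$, where
$$v_i=e_i-e_{(s,d_t(s))},\qquad\xi=\alpha\big(\widehat G_t-V^{d_t}(s)\big).$$
Here $e_i$ is a coordinate vector and $\widehat G_t$ is the return truncated after $\lceil\mathcal L\rceil$ steps.

Let $\mathcal G$ be the event that, up to time $T$:

1. the clock, the motion and the number of rival samples are all at most $N$;
2. the dormant motion is at most $\delta$;
3. over any stretch of deep steps, the true and ideal displacements differ by at most $1/N$ in sup norm.

**Lemma 6.** $\mathbb P(\mathcal G)\ge1-O(T^{-3})$.

*Proof.* Stop when the clock exceeds $\sqrt N$. For $0\le Y\le M$ and $u>0$, convexity gives $\mathbb E_te^{uY}\le1+e^{uM}\mathbb E_tY$. With $u=1$, this and (5) give item 1. With $u=\delta/(2M)$, they show that item 2 fails with probability at most $2e^{-\delta^2/(2M)}$.

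For item 3, each rival sample contributes an error $O(e^{-\delta}+\gamma^{\mathcal L}+\|b_t-V^{\pi_t}\|_\infty)$. Leader samples contribute errors of size $O(e^{-g_t})$, with conditional mean $O\big(e^{-g_t}(e^{-\delta}+\|b_t-V^{\pi_t}\|_\infty)\big)$. Under (H) and item 1, the rival errors and these means sum to $o(1/N)$.

The remaining martingale has increments bounded by $Ce^{-g_t}$, and $\sum e^{-2g_t}\le Ne^{-\delta}$ over deep steps. By the maximal Azuma–Hoeffding inequality, its sup norm exceeds $1/(4N)$ with probability at most $C\exp(-ce^\delta/N^3)$. ∎

### C.2 The cost of a displacement

The greedy policy $d$ is constant on an interval $[t,t']$ of deep times. Write $y_i=\theta_{t'}(i)-\theta_t(i)$ for its rivals, and define the *cost*
$$I[t,t']=\frac1\alpha\sum_i\big(\zeta_d(i)y_i\big)_++\Big(2\sum_iy_i+g_{t'}-g_t\Big)_+.\tag{11}$$
The first term charges for moving against the advantages. The second charges for several rivals rising together.

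**Lemma 7.** *Let $m\ge1$. The probability that $\mathcal G$ holds and that at most $m$ non-overlapping deep intervals in $[0,T]$ have total cost at least $x$ is at most $e^{Cm\delta-x}$.*

*Proof. Step 1: one interval.* Let $\tau$ be a deep stopping time with greedy policy $d$, and fix $k\le N$. Let $\tau'$ be the time just after the $k$-th subsequent rival sample, with $\tau'=\tau$ if $k=0$. Let $E$ be the event that $\tau'$ is finite, $[\tau,\tau']$ is deep, and the true and ideal displacements from $\tau$ stay within $1/N$ on it. We claim that
$$\mathbb E\big[e^{I[\tau,\tau']}\mathbf 1_E\mid\mathcal F_\tau\big]\le N^C.\tag{12}$$

Let $(i_j,\xi_j)_{j\le k}$ describe the ideal jumps. Put $z_0=\theta_\tau$ and $z_j=z_{j-1}+\xi_jv_{i_j}$. For rivals $i=(s,a)$, define
$$w_i(z)=\nu^d(s)e^{z(i)-z(s,d(s))},\qquad W(z)=\sum_iw_i(z).$$
While the conditions of $E$ hold, $p_t(i)=(1+O(1/N))w_i(z_{j-1})$ at each step after the $(j-1)$-th rival sample, up to and including the $j$-th.

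The probability of a truncated rollout only increases if we replace $\pi_t(a|s)$ by $1$ for leaders and by $e^{-\delta}$ for rivals. So the law of $\xi$ given $i$ is dominated by a fixed measure $\mu_i$. This measure is the law under $d$ plus a measure of mass at most $(1+Ke^{-\delta})^{\lceil\mathcal L\rceil}-1\le1/N$. By (3),
$$\int e^{u_i\xi}\mu_i(d\xi)\le1+C/N\qquad\text{for }u_i\in\{0,\zeta_d(i)/\alpha\}.\tag{13}$$

Sum over the waiting times between rival samples, and use $(1+C/N)^k\le C$. The law of the jump sequence on $E$ is then dominated by
$$C\prod_{j=1}^k\frac{w_{i_j}(z_{j-1})}{W(z_{j-1})}\,\mu_{i_j}(d\xi_j).$$
On $E$, the quantity $W$ is of order $e^{-g}$. Hence
$$e^{I[\tau,\tau']}\le C\sum_ue^{\sum_ju_{i_j}\xi_j}\Big(1+e^{2\sum_j\xi_j}\frac{W(z_0)}{W(z_k)}\Big),$$
where $u$ ranges over the finitely many choices in (13).

The term containing $1$ contributes at most $C$, as we see by integrating from the last jump to the first. For the other term, use $w_{i_j}(z_j)=e^{2\xi_j}w_{i_j}(z_{j-1})$ to get
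$$e^{2\sum_j\xi_j}\frac{W(z_0)}{W(z_k)}\prod_j\frac{w_{i_j}(z_{j-1})}{W(z_{j-1})}=\prod_j\frac{w_{i_j}(z_j)}{W(z_j)}.\tag{14}$$

Cover the possible values of $z_k$ by $N^C$ cubes of side $1/N$. On the cube with centre $\bar z$, replace $z_j$ by $\bar z-\sum_{l>j}\xi_lv_{i_l}$. This changes the right side of (14) by a bounded factor.

The $j$-th factor is now a probability distribution in $i_j$ that depends only on later jumps. Drop the restriction to the cube, and integrate from the first jump to the last. By (13), each cube contributes at most $C$. This proves (12).

*Step 2: several intervals.* Mark time $0$, and mark every time that follows a rival sample or a non-deep step. These are stopping times. On $\mathcal G$ there are at most $1+N+Ne^\delta\le e^{2\delta}$ of them.

Move both endpoints of each deep interval back to the most recent marked time. The intervals remain deep and non-overlapping. By item 3 of $\mathcal G$, each cost changes by $O(1)$, and each new interval satisfies the conditions of Step 1.

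There are at most $e^{Cm\delta}$ choices for the indices of the marked endpoints. For each choice, apply (12) successively and then Markov's inequality. A union bound finishes the proof. ∎

### C.3 Crossing a range of depths

An *excursion* is a maximal interval of deep times in $[0,T]$. It has a single greedy policy, and its *height* is its largest depth. For large $T$, time $0$ is not deep.

Let $2\delta\le h<h'$, and consider an excursion of height at least $h'$. Its *ascent* through $[h,h']$ runs from its first time with $g_t\ge h$ to its first time with $g_t\ge h'$. Its *descent* runs from its last time with $g_t\ge h'$ to its last time with $g_t\ge h$. Put $\kappa=\min\{1,\alpha_c/\alpha\}$.

**Lemma 8.** *On $\mathcal G$, consider an excursion with policy $d'$ and height at least $h'$.*

*(a) Suppose $d'\ne d^*$ and no earlier excursion has height above $h$. Then its ascent costs at least $\kappa(h'-h)-C\delta$.*

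*(b) Suppose the last earlier excursion of height above $h$ has policy $d$ and height at least $h'$. Then that excursion's descent and the present ascent together cost at least:*

- *$c(h'-h)-C\delta$, if $J(d')\le J(d)$;*
- *$\kappa(h'-h)-C\delta$, if $d=d^*\ne d'$.*

*Proof.* (a) We have $[\theta_0]_u\equiv-u/K$ for $u\ge2\delta$. Apply Lemma 1 from time $0$ at levels $h$ and $h'$. Every rival falls by $(h'-h)/K+O(\delta)$ during the ascent. Now use (11) and the first term of (4).

(b) Let the descent be $[t_1,t_2]$ and the ascent be $[t_3,t_4]$. By Lemma 1, $[\theta]_{h'}$ agrees at all four times up to $O(\delta)$. Likewise, $[\theta]_h$ agrees at $t_2$ and $t_3$.

Put $y=[\theta_{t_2}]_h-[\theta_{t_2}]_{h'}$. Each rival $i$ of $d$ rises by $y_i+O(\delta)$ during the descent. Each rival $i$ of $d'$ falls by $y_i+O(\delta)$ during the ascent.

Let $U_s(u)=\{a:\theta_{t_2}(s,a)\ge\ell_s(\theta_{t_2},u)\}$ and $k_s(u)=|U_s(u)|$. Differentiating the clipped vector in $u$ gives
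$$y(s,a)=\int_h^{h'}\frac{\mathbf 1\{a\in U_s(u)\}}{k_s(u)}\,du.$$
The total cost is therefore at least $\int_h^{h'}R(u)\,du-C\delta$, where
$$R=\sum_s\frac1{\alpha k_s}\Bigg(\sum_{\substack{a\in U_s\\A^d(s,a)<0}}\lambda_d(s,a)+\sum_{\substack{a\in U_s\\A^{d'}(s,a)>0}}\lambda_{d'}(s,a)\Bigg)+\Bigg(2\sum_s\Big(1-\frac1{k_s}\Big)-1\Bigg).$$
The last bracket comes from the second term of (11) on the descent. Since $R$ is bounded, it suffices to bound it below for $u\ge h+C\delta$.

For such $u$, the set $U_s$ contains both $d(s)$ and $d'(s)$. For $d'(s)$, the agreement of the clipped vectors gives $\theta_{t_2}(s,d'(s))\ge\ell_s(\theta_{t_2},h)-O(\delta)$, and the level decreases at rate at least $1/K$. Also, some $k_s\ge2$, because $g_{t_2}\le h+M$. So the last bracket is nonnegative.

Suppose both inner sums are empty in every state. Then all rivals of $d$ in the sets $U_s$ are improving, and there is at least one. Since the second sums are empty, $d'\ne d$. Policy improvement then gives $J(d')>J(d)$. Consequently $R\ge c$ whenever $J(d')\le J(d)$.

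Finally, let $d=d^*\ne d'$. If two states have $k_s\ge2$, the last bracket is at least $1\ge\kappa$. Otherwise exactly one state has $k_s=k\ge2$, and $d'=d^*[s\to a]$ for some $a\in U_s$. The second term of (4) gives
$$R\ge\frac{2\alpha_c/\alpha+k-2}{k}\ge\kappa.\qquad∎$$

### C.4 There are few high excursions

**Lemma 9.** *With probability $1-O(T^{-3})$, fewer than $\mathcal L^{0.35}$ excursions have height above $\mathcal L^{0.9}$.*

*Proof.* Work on $\mathcal G$, and suppose the conclusion fails. Let $n(h)$ count the excursions of height above $h$. The bound on the motion gives $n(2\delta)\le N$.

Put $D=\mathcal L^{0.7}$ and $P=K^{|\mathcal S|}$. There is $h\in[2\delta,\mathcal L^{0.9}-D]$ with
$$n(h)\le\Big(1+\frac1{2P}\Big)n(h+D).$$
Otherwise, iteration would give $n(2\delta)\ge\exp(c\mathcal L^{0.2})>N$.

List the $n=n(h+D)\ge\mathcal L^{0.35}$ excursions above $h+D$ in time order. There are only $P$ deterministic policies, so $J$ fails to increase for at least $\lfloor(n-1)/P\rfloor$ consecutive pairs. At most $n/(2P)$ consecutive pairs are separated by an excursion of height above $h$.

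So the first bound of Lemma 8(b) applies, with $h'=h+D$, to at least $m=\lfloor\mathcal L^{0.35}/(4P)\rfloor$ pairs. They give $2m$ non-overlapping deep intervals of total cost at least $m(cD-C\delta)$. By Lemma 7, this has probability at most $\exp(Cm\delta-cmD)\le T^{-3}$, since $mD$ has order $\mathcal L^{1.05}$. ∎

### C.5 Proof of Theorem 1(a)

Let $H$ be the largest depth at a time $t\le T$ with $d_t\ne d^*$. Set $H=0$ if there is no such time. Suppose $H\ge x>\mathcal L^{0.9}$, and that $\mathcal G$ and the conclusion of Lemma 9 hold.

The excursion heights cut $[\mathcal L^{0.9},x]$ into at most $\mathcal L^{0.35}+1$ ranges $[h,h']$, with no height strictly inside any range. For each range, take the first excursion that has a suboptimal policy and height at least $h'$.

Any earlier excursion of height above $h$ has height at least $h'$, and therefore has policy $d^*$. So Lemma 8 supplies one or two intervals with total cost at least $\kappa(h'-h)-C\delta$.

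Intervals from different ranges do not overlap. The ascents lie between successive first-passage times of suboptimal excursions, and the descents lie between successive last-passage times of optimal excursions. Their total cost is at least $\kappa x-C\mathcal L^{0.95}$. By Lemma 7,
$$\mathbb P(H\ge x)\le\exp(-\kappa x+C\mathcal L^{0.95})+O(T^{-3}).$$
This bound is trivially true for $0\le x\le\mathcal L^{0.9}$ as well.

The regret of step $t$ is at most $Ce^{-g_t}$ if $d_t=d^*$, and at most $C\le Ce^{H-g_t}$ otherwise. On $\mathcal G$, the total is thus at most $CN\min\{e^H,T\}$. Hence
$$\mathrm{Reg}_T\le O(1)+CN\Big(1+\int_0^{\mathcal L}e^x\,\mathbb P(H\ge x)\,dx\Big)\le T^{1-\kappa+o(1)}.$$
Theorem 1(b) gives the matching lower bound. ∎

## D The learned critic

*Proof of Proposition 3.* The baseline $\widehat V_t$ is bounded and action-independent, so it suffices to verify (H). Put $n=\lceil e^{\delta/4}\rceil$.

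In any $n$ consecutive steps, the motion made at depth at least $\delta/2$ exceeds $\delta/3$ with probability at most $Ce^{-c\delta^2}$. This follows from the exponential bound in Lemma 6 with $u=\delta/(4M)$. Take a union bound over starting times. With probability $1-O(T^{-3})$, every deep time $t\le T$ is then preceded by $n$ steps at depth at least $\delta/2$, all with greedy policy $d_t$.

In each of these steps, each leader is sampled with probability at least $c$. Apply the Azuma and Hoeffding inequalities, with union bounds over times and sample counts. With probability $1-O(T^{-3})$, every leader at a deep time has at least $cn$ samples, and its empirical reward and transition law have error $O(\sqrt{\mathcal L/n})$.

Discounted values are Lipschitz in the policy and in the rewards and transitions that the policy uses. Comparing both models at $d_t$ gives
$$\|\widehat V_t-V^{\pi_t}\|_\infty\le C\big(e^{-\delta}+\sqrt{\mathcal L/n}\big)\le N^{-3}.\qquad∎$$
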